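# ShuffleTail: Deterministic Scoring of Dense Subgraphs and Permutation Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of accounts is linked far more tightly than a random group of the same size. How improbable is that, and can the answer be computed with no chance of being wrong? Existing scores rely on random sampling or on a fitted tail model, as do Mantel, quadratic assignment and kernel independence tests. We show that neither is necessary. Fix $d$, and consider any statistic of a uniform permutation of $n$ items that is a sum of terms, each involving at most $d$ positions. For integer-valued terms, we give deterministic algorithms that (a) compute any tail probability to additive error $\varepsilon$, and (b) find a permutation beaten by at most an $\varepsilon$ fraction of all permutations. Both run in time polynomial in the input size and $1/\varepsilon$. We also (c) construct one list of permutations, of nearly polynomial size, that approximates the distributions of all these statistics simultaneously. The key step replaces the uniform permutation by a constant number of layers of independent block shuffles. The results are theoretical, and the polynomial exponents are very large.

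## Introduction

How can we tell, for the particular graph in front of us, how surprising a dense subgraph is? Hooi et al. (2020) argue that the right score for a set $S$ is the probability that a random set of the same size has at least as many edges. Their TAIL measure estimates it by sampling subsets and fitting a Generalized Pareto distribution. Their TAILF measure avoids the sampling by using power laws observed in real graphs. Their consistency theorem is asymptotic and assumes a graphon model. This leaves a basic question: can sampling be removed with a guarantee for *every* graph?

The question extends beyond uniformly dense blocks. Real communities often have shapes, such as a dense core with a thinning periphery. Given an adjacency matrix $A$ and a template $C$, the natural score compares the observed placement of the template with

$$f(\pi)=\sum_{i,j}C_{ij}A_{\pi(i)\pi(j)} \tag{1}$$

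for a uniform permutation $\pi$. A clique template gives the mass of a random subset. Other choices give the Mantel test (Mantel 1967), HSIC, distance covariance, and the quadratic assignment objective.

The main difficulty is the dependence within a permutation. A random $k$-subset comes from independent bits by conditioning on an event of probability at least $1/(n+1)$. Independent uniform values form a permutation with exponentially small probability. Shuffling networks restore independence, but a uniform permutation cannot be sampled with a constant number of probes per output into independent $O(\log n)$-bit cells (Alekseev et al. 2025).

We show that statistics such as (1) do not need a uniform permutation. A network of constant depth reproduces their distributions, even when its output is far from uniform.

For every fixed order $d$, the paper contributes the following.

- **Structure:** a constant-depth network reproduces the distribution of every order-$d$ statistic (Theorem 1).
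- **Scoring:** tail probabilities of integer statistics have a deterministic, fully polynomial additive approximation scheme (Theorem 2).
- **Detection:** a placement in the top $\varepsilon$ fraction can be found within the same kind of time bound (Corollary 2).
- **A universal sample:** one explicit list of permutations serves all data sets. The logarithm of its size is optimal up to a factor polynomial in $\log\log(n/\varepsilon)$ (Theorem 3).

## Related Work

**Permutation tests:** the standard method samples permutations (Dwass 1957). Recent work makes permutations cheaper by binning the data (Domingo-Enrich, Dwivedi, and Mackey 2025), or reaches small probabilities by randomized splitting (Golikov et al. 2026). Concentration inequalities bound the tails of (1) from above (Zou et al. 2026). We know of no earlier deterministic, fully polynomial scheme for the tails of (1).

**Counting with independent inputs:** for quadratic threshold functions of independent bits, De, Diakonikolas, and Servedio (2014) obtain deterministic time $\mathrm{poly}(n,2^{\mathrm{poly}(1/\varepsilon)})$. De and Servedio (2014) obtain $O_{d,\varepsilon}(1)\,\mathrm{poly}(n^d)$ for degree $d$. We need polynomial dependence on $1/\varepsilon$ and large alphabets, so we prove the required statement in Lemma 7. Its greedy step is a form of herding (Chen, Welling, and Smola 2010). Splitting a threshold into equations follows Hansen and Podolskii (2010).

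**Pseudorandom generators:** Meka and Zuckerman (2013) fool degree-$d$ thresholds with seed length $(d/\varepsilon)^{O(d)}\log n$. Gopalan, Kane, and Meka (2015) obtain nearly optimal seeds in degree one. Lemma 9 follows their alternation of alphabet and dimension reduction, and uses a decomposition of Forbes and Kelley (2018). Two further ideas are borrowed throughout: lowering the degree by squaring (Bogdanov and Viola 2010; Viola 2009), and adding noise to limited independence (Haramaty, Lee, and Viola 2018).

**Pseudorandom permutations:** Kaplan, Naor, and Reingold (2009) construct almost $K$-wise uniform permutations. Håstad (2006) analyzes repeated shuffling of the rows and columns of a grid. Our networks also shuffle blocks, but each block draws from a list of only polynomial length.

**Domination analysis:** this area asks what fraction of solutions can beat the output of an algorithm. For traveling salesman instances with weights in $\{0,1\}$, Kühn, Osthus, and Patel (2016) achieve the fraction $n^{-1/29}$. Corollary 2 gives any inverse polynomial, for arbitrary integer weights.

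## Background: Standard Facts

The proofs use the following published results.

- **F1** (Diaconis 1988). The irreducible representations of $S_n$ are indexed by partitions $\lambda$. Call $s=n-\lambda_1$ the *level*. A representation of level $s$ embeds in the permutation representation on $s$-tuples of distinct points. The sum of all transpositions acts on it as the scalar $\sum_{(a,b)\in\lambda}(b-a)$, where $a$ is the row and $b$ the column of a box.
- **F2** (Freedman 1975). Suppose a martingale has increments bounded by $c$ and conditional variances summing to at most $v$. It ever moves by $x$ or more from its start with probability at most $2\exp(-x^2/(2v+2cx/3))$.
- **F3** (Hoeffding 1963). A hypergeometric variable $T$ with at most $n$ draws satisfies $\Pr(|T-\mathbb ET|\ge x)\le2e^{-2x^2/n}$. Hence $\mathbb E(T-\mathbb ET)^K\le(Kn)^{K/2}$ for even $K$.
- **F4** (Muroga, Toda, and Takasu 1961). Every linear threshold function on $\{0,1\}^M$ has integer weights of magnitude $2^{O(M\log M)}$.
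- **F5** (Naor and Naor 1993). There is an efficient generator of $N$ bits, with seed length $O(\log(N/\eta))$, under which every nontrivial character has expectation at most $\eta$ in absolute value.

## Problem Definition

Our notation is collected in Table 1.

| Symbol | Meaning |
|---|---|
| $\mathrm{Sym}(U)$ | Permutations of $[n]$ fixing every point outside $U$ |
| $\pi z$ | Composition, $(\pi z)(i)=\pi(z(i))$ |
| $d$ | Order of a statistic, a fixed positive integer |
| $p_f(t)$ | $\Pr(f(\pi)\ge t)$ for uniform $\pi\in S_n$ |
| $\varepsilon$ | Error, in $(0,1/2)$ |
| $e(S)$ | Mass, the total edge weight inside $S$ |

Table 1: Notation. We assume $n\ge2$.

**Definition 1 (Order).** A statistic $f:S_n\to\mathbb R$ has *order $d$* if
$$f(\pi)=\sum_{|I|\le d}f_I(\pi|_I),$$
where $I\subseteq[n]$ and each term $f_I:[n]^I\to\mathbb R$ is an arbitrary table. Similarly, a function on a product space $\Sigma^n$ is *$d$-local* if it is a sum of terms that each depend on at most $d$ coordinates.

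Statistic (1) has order two. So do the mass of $\pi([k])$ and the degree-adjusted mass of Hooi et al. The latter has integer tables after clearing its denominator.

**Problem 1 (Deterministic Scoring).**
**Given:** integer tables for an order-$d$ statistic $f$, an integer $t$, and $\varepsilon$.
**Output:** a number within $\varepsilon$ of $p_f(t)$, using no randomness.

A second goal is to choose the permutations before seeing $f$.

## Proposed Approach

### Introductory Example

It is tempting to use any family of permutations that looks uniform on small sets of positions. Consider, however, a uniformly random *even* permutation. It is exactly uniform on every $n-2$ positions. Yet its number of inversions, an order-two statistic, is never odd. Some odd value has true probability at least $n^{-2}$, so some tail probability is wrong by at least $1/(2n^2)$.

One random swap repairs this example. Our construction uses the same division of work in general. Matching small marginals handles the part of a function that involves few positions. A sparse layer of random swaps suppresses the rest.

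### Shallow Networks

**Definition 2 (Network).** A *layer of width $b$* consists of a partition of $[n]$ into blocks and a list of $2^b$ permutations of each block. It draws independently and uniformly from these lists. A *network of depth $D$* is a product of $D$ independent layers.

Lists may contain repetitions, so a layer can always be widened.

**Definition 3 ($K$-uniformity).** A random $z\in\mathrm{Sym}(U)$ is *$K$-uniform* if every event prescribing at most $K$ values of $z$ has probability within $n^{-5K}$ of its probability under the uniform distribution on $\mathrm{Sym}(U)$.

Split $[n]$ into $B=\lceil n^{0.1}\rceil$ nearly equal blocks $V_1,\dots,V_B$, and put $m=\lfloor n^{0.96}\rfloor$.

**Definition 4 (Round).** A *round* is the product of five independent layers
$$\boxed{\,y\;\sigma\;y'\;\zeta\;\rho\,}$$
Here $\sigma$ and $\rho$ are $K$-uniform on $[n]$. The layers $y$ and $y'$ apply independent $K$-uniform permutations to the blocks $V_a$. The layer $\zeta$ swaps each pair $\{2a-1,2a\}$, $a\le m$, independently with probability $1/2$.

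Why do a constant number of rounds suffice? We test the network against functions $e^{if}$ and bound the error by a square. Inside the square, every term of $f$ that avoids a certain sparse set cancels. What remains has polynomially fewer terms of top order, and the earlier rounds can handle it.

## The ShuffleTail Algorithm

Each value of the network's output is found by reading one list index per layer. Thus $f$ becomes a local function of independent indices. We estimate its distribution one index at a time, keeping a short list of representative prefixes. Comparing two prefixes is a counting problem of smaller locality, which we solve recursively.

**Algorithm 1** ShuffleTail

1. **Input:** statistic $f$, threshold $t$, error $\varepsilon$.
2. Set $K=\Theta_d(1+\log(1/\varepsilon)/\log n)$.
3. If $n$ is large and $K\le n^{0.001}$, let $\Pi$ be a $K$-uniform layer followed by $O(d^2)$ rounds.
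4. Otherwise, build $\Pi$ by recursive block splitting (Supplement B).
5. Split the event $f(\Pi)\ge t$ into equations in the list indices (Lemma 1).
6. Estimate the probability of each equation (Lemma 7).
7. **Return** the sum of the estimates.

## Theoretical Results

All proofs appear in the supplement after the references.

**Theorem 1 (Shallow Networks).** *For every $d$ there is a constant $D$ with the following property. Given $n$ and $\varepsilon$, one can deterministically construct, in time $(n/\varepsilon)^{O_d(1)}$, a network $\Pi$ of depth at most $D$ and width $O_d(\log(n/\varepsilon))$ such that*
$$|\Pr(f(\Pi)\ge t)-p_f(t)|\le\varepsilon$$
*for every real statistic $f$ of order $d$ and every real $t$.*

**Theorem 2 (Scoring).** *For every fixed $d$, Problem 1 is solvable in deterministic time polynomial in the input size and $1/\varepsilon$.*

**Corollary 1 (Relative Error).** *If $p=p_f(t)>0$ and $0<\gamma<1$, then $p$ can be computed within a factor $1\pm\gamma$ in deterministic time polynomial in the input size, $1/\gamma$ and $1/p$. This applies to the mass and adjusted-mass scores of any subgraph of a graph with positive integer weights.*

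The dependence on $1/p$ cannot be made polylogarithmic unless P = NP. Add a disjoint $k$-clique $S$ to a graph. The number of $k$-sets as dense as $S$ is one if the original graph has no $k$-clique, and at least two otherwise.

**Corollary 2 (Detection).** *For fixed $d$ and integer tables, one can find $\pi^*$ with $\Pr(f(\pi)>f(\pi^*))\le\varepsilon$ in deterministic time polynomial in the input size and $1/\varepsilon$.*

**Theorem 3 (Universal Sample).** *For every $d$ there is a constant $c_d$ such that, with $\ell=\log_2(n/\varepsilon)$, one can construct a list $\mathcal L$ of permutations with*
$$\log|\mathcal L|=O_d\big(\ell(\log\ell)^{c_d}\big).$$
*For every real order-$d$ statistic $f$ and every $t$, the fraction of $\mathcal L$ on which $f\ge t$ is within $\varepsilon$ of $p_f(t)$. The construction is deterministic and takes time $|\mathcal L|(n/\varepsilon)^{O_d(1)}$.*

For $\varepsilon\ge1/n!$, every such list has $\log|\mathcal L|=\Omega(\ell)$. Testing whether $\pi(1)$ is a value that the list uses at position 1 forces $|\mathcal L|>n/2$. An injective order-one statistic forces $|\mathcal L|\ge1/(3\varepsilon)$.

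## Conclusion

Probabilistic scores for dense subgraphs, and permutation tests of any fixed order, can be computed without sampling or a tail model.

- **Structure:** constant depth suffices to reproduce their distributions.
- **Algorithms:** additive scoring and top-$\varepsilon$ detection are deterministic and fully polynomial.
- **Universality:** one list of nearly polynomial size works for all inputs.

We have not optimized the exponents, which are far too large for practical use, and we report no experiments. We leave open whether an explicit universal list of polynomial size exists.

## Supplementary Material: Proofs

A distribution *fools* a function with error $\eta$ if the function's expectation under it is within $\eta$ of the uniform expectation. A *phase* is a function $e^{if}$ with $f$ real, and its order is that of $f$.

### A. Three Tools

**Lemma 1 (Thresholds).**

*(a) Let $f=f_1+\dots+f_M$, with integer-valued terms satisfying $|f_a|<2^L$. The event $f\ge t$ is a disjoint union of at most $(L+1)M^2$ events $F=0$. Each $F$ is a sum of integer-valued functions of single terms $f_a$, and is computable in polynomial time.*

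*(b) If $\Pi$ fools all order-$d$ phases with error $\eta$, then it fools all events $f\ge t$, for real $f$ of order $d$, with error $n^{O(d)}\eta$.*

*Proof.* (a) Shift the terms so that $0\le f_a<2^{L+1}$. We may assume $t\ge1$, since otherwise the event is $0=0$. Put $f^{(h)}=\sum_a\lfloor f_a/2^h\rfloor$. The sequence $2^hf^{(h)}$ is nonincreasing, from $f$ at $h=0$ to $0$ at $h=L+1$. So $f\ge t$ holds exactly when there is an $h$, necessarily unique, with
$$2^hf^{(h)}\ge t>2^{h+1}f^{(h+1)}.$$
Since $0\le f^{(h)}-2f^{(h+1)}\le M$, at most $M^2$ values of the pair $(f^{(h)},f^{(h+1)})$ satisfy this condition. The pair is determined by the single integer $(M+1)f^{(h+1)}+(f^{(h)}-2f^{(h+1)})$.

(b) The statistic is linear in the $n^{O(d)}$ indicators $\mathbf 1[\pi|_I=v]$. By F4, we may give these indicators integer weights with $n^{O(d)}$ bits without changing the event. Apply (a). Each $\mathbf 1[F=0]$ is the average of $e^{i\theta F}$ over all angles $\theta$. ∎

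**Lemma 2 (Greedy Selection).** *Let $v_{r,a}$, for $r\in[N]$ and $a\in\Sigma$, be real vectors of norm at most 1, and put $\bar v_r=\mathbb E_av_{r,a}$. Given their inner products to accuracy $1/(2N)$, one can find $a_1,\dots,a_N$ in polynomial time such that*
$$\Big\|\frac1N\sum_r(v_{r,a_r}-\bar v_r)\Big\|\le\frac3{\sqrt N}.$$

*Proof.* Let $W$ be the sum of the differences chosen before step $r$. We know each $\langle W,v_{r,a}\rangle$ to accuracy 1. Choose $a_r$ to minimize the estimate. Then $\langle W,v_{r,a_r}-\bar v_r\rangle\le2$, so $\|W\|^2$ increases by at most 8. ∎

**Lemma 3.** *A $K$-uniform list on any $U\subseteq[n]$, whose length is a power of two, can be constructed in time $n^{O(K)}$.*

*Proof.* The Fisher–Yates shuffle writes a uniform permutation as a product of fewer than $n$ independent factors, each uniform on at most $n$ choices. Represent a permutation by its matrix on $U^K$, scaled to Frobenius norm 1. Keep a list of $N$ partial products, and extend them by one factor using Lemma 2. Multiplication by an average of permutation matrices does not increase earlier errors. Every final marginal therefore has error at most $3n^{1+K/2}/\sqrt N$. Take a large enough power of two $N=n^{O(K)}$. ∎

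### B. Proof of Theorem 1

In Lemmas 4–6, $n$ is sufficiently large in terms of $d$, and $j,K$ are positive even integers with
$$100j\le K\le n^{0.001}.$$
The inverse of a $K$-uniform permutation $\rho$ is $K$-uniform. Also, for $|J|\le K$ and any $Z\subseteq[n]$,
$$\Pr(\rho(J)\subseteq Z)\le2(|Z|/n)^{|J|}. \tag{2}$$

Call two distributions $\alpha,\alpha'$ on $\mathrm{Sym}(H)$ an *admissible pair* if $|H|\le2n^{0.9}$ and their probabilities differ by at most $n^{-2j}$ on every event prescribing at most $j$ values.

The operators $R_zg(\pi)=g(\pi z)$ form a unitary representation on $L^2(S_n)$ with the uniform measure. Put
$$\mathcal N=\mathbb E_\zeta R_\zeta,\qquad \Delta=\mathbb E_{z\sim\alpha}R_z-\mathbb E_{z\sim\alpha'}R_z.$$

**Lemma 4 (Damping).** *For every admissible pair and every $g:S_n\to\mathbb C$,*
$$\mathbb E_\rho\|\Delta\mathcal NR_\rho g\|^2\le n^{-j/200}\|g\|^2.$$

*Proof.* Decompose the representation into orthogonal irreducible subspaces. All the operators preserve them. It is therefore enough to treat a unit vector $v$ in one such subspace, of level $s$.

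*Low level: $s<n^{0.08}$.* By F1, regard $v$ as a function on $s$-tuples. Let $H^+$ consist of $H$ and the swap partners of its points, so $|H^+|\le4n^{0.9}$. Write $R_\rho v=v'+v''$, where $v''$ is the part on tuples with at least $j$ entries in $H^+$. By (2),
$$\mathbb E\|v''\|^2\le2(4n^{-0.02})^j.$$
The swaps preserve $H^+$. Hence $\mathcal Nv'$ is supported on tuples with fewer than $j$ entries in $H$. Each $\mathrm{Sym}(H)$-orbit of such tuples has size at most $n^j$. On it, the entries of $\Delta$ have magnitude at most $n^{-2j}$, so $\Delta$ has norm at most $n^{-j}$. Thus $\|\Delta\mathcal NR_\rho v\|\le n^{-j}+2\|v''\|$, which gives the claim.

*High level: $s\ge n^{0.08}$.* For a pair $e$, let $Q_e=(1-R_{\tau_e})/2$, where $\tau_e$ is its transposition. This is an orthogonal projection. The scalar in F1 is at most $n(\lambda_1-1)/2$. So the average of all $Q_e$ is a scalar $\mu$ with
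$$\mu\ge s/(2n),\qquad \mu m\ge n^{0.04}/4.$$
Write $Q_a$ for the projection of the pair $\{2a-1,2a\}$, and let $X=\sum_{a\le m}Q_a$. Then $\mathcal N=\prod_a(1-Q_a)$ is the projection onto the kernel of $X$. As $j$ is even,
$$\mathcal N\preceq\Phi:=\Big(1-\frac X{\mu m}\Big)^j. \tag{3}$$

We bound the normalized trace of $\Phi$. Let $P_a$ be the average of $Q_e$ over pairs in $U_a=\{2a+1,\dots,n\}$, so $P_0=\mu$. All $P_a$ and $Q_a$ commute. Indeed, for any two of them, either their supports are disjoint or one is central in a group algebra containing the other. A uniformly chosen vector of a common eigenbasis turns them into random variables in $[0,1]$.

Any function $F$ of $Q_1,\dots,Q_a,P_0,\dots,P_a$ commutes with $\mathrm{Sym}(U_a)$. Hence $\operatorname{tr}(FQ_e)$ is the same for all pairs $e\subseteq U_a$. Conditional on these variables, both $Q_{a+1}$ and $P_{a+1}$ therefore have mean $P_a$.

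Let $W$ be the average of $Q_e$ over the pairs in $U_a$ that meet $\{2a+1,2a+2\}$. Then $P_a=(1-\gamma)P_{a+1}+\gamma W$ with $0<\gamma\le5/n$. So $W$ is also diagonal in our basis. It lies in $[0,1]$ and has conditional mean $P_a$. The martingale increment
$$P_{a+1}-P_a=\frac\gamma{1-\gamma}(P_a-W)$$
is thus at most $6/n$ in magnitude, with conditional variance at most $36P_a/n^2$.

Put $\theta=n^{-0.01}$ and stop when first $|P_a-\mu|>\theta\mu$. Before then, $P_a\le2\mu$. By F2, stopping occurs with probability at most $2e^{-\theta^2\mu n/148}$. The stopped martingale $\sum_a(Q_a-P_{a-1})$ has total conditional variance at most $2\mu m$. By F2 again, it exceeds $\theta\mu m$ in magnitude with probability at most $2e^{-\theta^2\mu m/5}$. Hence
$$\Pr(|X-\mu m|>2\theta\mu m)\le4e^{-\Omega(n^{0.02})}.$$
We always have $|1-X/(\mu m)|\le n$, and $j\le n^{0.001}$. So the normalized trace of $\Phi$ is at most $(2\theta)^j+n^{-j}$.

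For uniform $\rho$, Schur's lemma says that $\mathbb ER_\rho^{-1}\Phi R_\rho$ is this normalized trace times the identity. Now $\Phi$ is an average of products of $j$ operators $1-Q_a/\mu$. Each product has norm at most $n^j$, and its conjugate depends on at most $2j$ values of $\rho^{-1}$. Passing to a $K$-uniform $\rho$ changes the expectation by at most $n^{3j-5K}\le n^{-j}$ in norm. By (3),
$$\mathbb E\|\mathcal NR_\rho v\|^2\le(2n^{-0.01})^j+2n^{-j}.$$
Since $\|\Delta\|\le2$, the claim follows. ∎

Lemma 4 measures size under the uniform distribution. We next transfer it to the output of the earlier rounds.

Let $\mathcal T(d,M,r)$ be the class of functions $\varphi e^{if}$ with the following properties. The factor $\varphi$ is the indicator of an event prescribing at most $r$ values. The statistic $f$ has order $d$ and at most $M$ *top terms*, meaning terms on exactly $d$ positions. This class is closed under right translation.

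**Lemma 5 (Replacement).** *Suppose $\Pi_0$ fools $\mathcal T(d,Mn^{-0.01},3j)$ with error $n^{-3j}$. Let $g\in\mathcal T(d,M,j/2)$, and fix permutations $u,w$. For an admissible pair, the expectation of*
$$g(\Pi_0\,u\,z\,w\,\zeta\,\rho)$$
*changes by at most $2n^{-j/400}$ when $z\sim\alpha$ is replaced by $z\sim\alpha'$. All factors are independent.*

*Proof.* Write $\Pi_0uzw=(\Pi_0uw)(w^{-1}zw)$. Translation and conjugation preserve the hypotheses, so assume that $u$ and $w$ are the identity. The change in expectation is then $\mathbb E\,h_\rho(\Pi_0)$, where $h_\rho=\Delta\mathcal NR_\rho g$.

Let $Z=H\cup[2m]$, so $|Z|/n\le4n^{-0.04}$. Let $\deg(i)$ count the top terms containing position $i$. Call $i$ a *hub* if $\deg(i)>Mn^{-0.02}$. There are at most $dn^{0.02}$ hubs. Let $J$ be the set of hubs that $\rho$ sends into $Z$. Let $Y$ be the total degree of the other positions that it sends into $Z$.

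Call $\rho$ *good* if $|J|<j$ and $2Y\le Mn^{-0.01}$. By (2),
$$\Pr(|J|\ge j)\le2(4dn^{-0.02})^j,\qquad \mathbb EY^j\le2\big(4dMn^{-0.04}+jMn^{-0.02}\big)^j.$$
For the second bound, expand the power and sum over one position at a time. New positions contribute at most $dM|Z|/n$, and repeated positions at most $jMn^{-0.02}$. By Markov's inequality, $\rho$ fails to be good with probability at most $n^{-j/200}$.

Fix a good $\rho$. The function $|h_\rho(\pi)|^2$ is a linear combination, with total absolute weight at most 4, of products
$$g(\pi x\rho)\,\overline{g(\pi x'\rho)},\qquad x,x'\in\mathrm{Sym}(Z).$$
In such a product, every term $f_I$ with $\rho(I)\cap Z=\emptyset$ cancels.

Split the product into at most $n^{2j}$ pieces according to the values of $\pi$ on $x\rho(J)\cup x'\rho(J)$. In each piece, substituting these values lowers the order of every term with $I\cap J\ne\emptyset$. At most $2Y$ top terms remain, and at most $3j$ values are prescribed. Every nonzero piece is therefore in $\mathcal T(d,Mn^{-0.01},3j)$. It follows that
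$$|\mathbb E\,h_\rho(\Pi_0)|^2\le\mathbb E|h_\rho(\Pi_0)|^2\le\|h_\rho\|^2+4n^{-j}.$$
Average over $\rho$, using Lemma 4 and $|h_\rho|\le2$. The change in expectation is at most
$$\sqrt{n^{-j/200}+4n^{-j}}+2n^{-j/200}\le2n^{-j/400}.\qquad∎$$

**Lemma 6 (One Round).** *Let $j=1200r$. If $\Pi_0$ fools $\mathcal T(d,Mn^{-0.01},3600r)$ with error $n^{-3600r}$, then $\Pi_0\,y\sigma y'\zeta\rho$ fools $\mathcal T(d,M,r)$ with error $n^{-r}$.*

*Proof.* A $K$-uniform and a uniform permutation of one block form an admissible pair. After $2B$ applications of Lemma 5, we may take $y$ and $y'$ uniform on $\prod_a\mathrm{Sym}(V_a)$. Given $\sigma$, the product $y\sigma y'$ is then uniform among permutations with the table
$$T_{ab}=|\sigma(V_a)\cap V_b|.$$
It remains to correct the distribution of this table. We do so with one more admissible pair.

Put $t_{ab}=\lceil|V_a||V_b|/n-n^{0.6}\rceil$. This matrix is symmetric and nonnegative. Choose $H$ with
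$$|H\cap V_a|=h_a:=|V_a|-\sum_bt_{ab}\in[0,Bn^{0.6}].$$
Then $|H|\le2n^{0.9}$. Fix a permutation $w_0$ of the complement of $H$ whose table there is $(t_{ab})$.

If $T\ge t$ entrywise, draw $z$ uniformly among the permutations of $H$ with table $T-t$. Otherwise let $z$ be the identity. In the first case, $yzw_0y'$ and $y\sigma y'$ have the same conditional distribution.

The second case is rare. The power $(T_{ab}-|V_a||V_b|/n)^K$ is a polynomial of degree $K$ in the indicators $\mathbf 1[\sigma(i)=v]$, with total coefficient weight at most $n^{3K}$. So $K$-uniformity changes its expectation by at most 1. By F3, for both uniform and $K$-uniform $\sigma$,
$$\Pr(T\not\ge t)\le B^2\,\frac{(Kn)^{K/2}+1}{n^{0.6K}}\le n^{1-0.09K}. \tag{4}$$

Let $\alpha$ and $\alpha'$ be the laws of $z$ for these two choices of $\sigma$. Prescribe distinct values in $H$ at no more than $j$ positions in $H$. Suppose $c_{ab}$ of the prescriptions go from $V_a$ to $V_b$. Given a table $T\ge t$, they all hold with probability
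$$\frac{\prod_{a,b}(T_{ab}-t_{ab})_{c_{ab}}}{\prod_a(h_a)_{\sum_bc_{ab}}\ \prod_b(h_b)_{\sum_ac_{ab}}},$$
where $(x)_c$ is the falling factorial. This is a polynomial of degree at most $j$ in the same indicators, with coefficient weight at most $n^{3j}$. By (4), the probabilities under $\alpha$ and $\alpha'$ differ by at most
$$n^{3j-5K}+4n^{3j+1-0.09K}\le n^{-2j}.$$
So the pair is admissible.

Lemma 5 and (4) now let us replace $\sigma$ by a uniform permutation, which makes the whole product uniform. The total error is at most $(2B+1)\cdot2n^{-3r}+4n^{1-0.09K}\le n^{-r}$. ∎

**Completing the proof.** By Lemma 1(b), it suffices to fool order-$d$ phases with error $n^{-r}$, for a positive integer $r=O_d(1)+\lceil\log(1/\varepsilon)/\log n\rceil$. Put
$$R=\sum_{a=1}^d(100a+1),\qquad K=100\cdot3600^Rr.$$

*Case 1: $n$ is sufficiently large and $K\le n^{0.001}$.* All order-$d$ phases lie in $\mathcal T(d,n^d,r)$. Each use of Lemma 6 divides the allowed number of top terms by $n^{0.01}$ and multiplies $r$ by 3600. After $100d+1$ uses there are no top terms, so the order has dropped by one.

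After $R$ uses the order is zero. The remaining tests are constant multiples of indicators prescribing at most $3600^Rr$ values. One $K$-uniform layer fools them to the required accuracy. The network has depth $5R+1$, and Lemma 3 gives its width and construction time.

*Case 2: otherwise.* Now $n^{0.001}=O_d(r)$, and we can approximate the uniform distribution itself. Put $B'=\lceil n^{0.0005}\rceil$ and split a block into $B'$ nearly equal parts, possibly empty. A uniform permutation of the block has the law of $ywy'$. Here $y$ and $y'$ permute the parts uniformly and independently, and $w$ is a fixed representative of a random table. If the parts have sizes $n_a$, a table $T$ with these margins has probability
$$\frac{(\prod_an_a!)^2}{(\sum_an_a)!\ \prod_{a,b}T_{ab}!}.$$
There are at most $(n+1)^{B'^2}=n^{O_d(r)}$ tables.

Apply the same decomposition to $y$ and $y'$, in all their blocks at once. After 2000 steps all blocks are singletons. This gives fewer than $2^{2000}$ layers. Round each table distribution to a list of length $2^b$, at a total variation cost of at most $(n+1)^{B'^2}2^{-b}$. A suitable $b=O_d(r\log n)$ makes the total error on phases at most $n^{-r}$. ∎

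### C. Proofs of Theorem 2 and the Corollaries

**Lemma 7 (Local Counting).** *Fix $d$. Given integer tables for a $d$-local function $F$ on $\Sigma^n$, one can compute $\Pr(F=0)$ to error $\varepsilon$ in deterministic time polynomial in the input size, $n$, $|\Sigma|$ and $1/\varepsilon$.*

*Proof.* We use induction on $d$. For $d=0$ the function is constant.

For a prefix $x\in\Sigma^h$, define
$$v_x(y,c)=\mathbf 1[F(x,y)=c],\qquad y\in\Sigma^{n-h},\ c\in\mathbb Z.$$
Use the uniform measure on $y$ and counting measure on $c$. These are unit vectors, and
$$\langle v_x,v_{x'}\rangle=\Pr_y\big(F(x,y)-F(x',y)=0\big).$$
Terms lying entirely in $y$ cancel from this difference, so it is $(d-1)$-local. The inner products can thus be estimated recursively.

Put $N=\lceil9n^2/\varepsilon^2\rceil$. We maintain $N$ prefixes of length $h$ whose average vector is within $3h/\sqrt N$ of $\mathbb E_xv_x$. Averaging out the first coordinate of $y$ is a contraction that sends $v_x$ to $\mathbb E_av_{xa}$. Lemma 2 therefore extends each prefix by one symbol while preserving the invariant.

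At $h=n$, the coordinate $c=0$ gives the answer. We make at most $n(N|\Sigma|)^2$ recursive calls, each with accuracy $1/(2N)$. For fixed $d$ the total time is polynomial. ∎

**Proof of Theorem 2.** Build the network of Theorem 1 with error $\varepsilon/2$. It has at most $nD$ independent list indices, over an alphabet of size $(n/\varepsilon)^{O_d(1)}$.

To evaluate $f_I(\Pi|_I)$, follow each position of $I$ through the layers. Split this term according to the blocks visited. There are at most $n^{dD}$ possibilities. For each, both the event that it occurs and the resulting value depend only on the indices of those blocks. So $f(\Pi)$ is $dD$-local, with tables of polynomial size.

Apply Lemma 1(a) and then Lemma 7, dividing the error $\varepsilon/2$ equally among the equations. ∎

**Proof of Corollary 1.** Run Theorem 2 with $\varepsilon=1/4,1/8,\dots$ until the estimate is at least $(1+1/\gamma)\varepsilon$. At that point $p\ge\varepsilon/\gamma$, so the relative error is at most $\gamma$. The procedure stops once $(2+1/\gamma)\varepsilon\le p$, if not before. ∎

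**Proof of Corollary 2.** Use estimates of accuracy $\varepsilon/4$. Bisection finds an integer $t$ whose estimate is at least $\varepsilon/2$, while the estimate at $t+1$ is below $\varepsilon/2$. This does not require the estimates to be monotone. Then $p_f(t)\ge\varepsilon/4$ and $p_f(t+1)\le\varepsilon$.

Now fix $\pi(1),\pi(2),\dots$ in turn. Each restriction is an order-$d$ problem on fewer points. Estimate the conditional probability of $f\ge t$ for each possible next value, to accuracy $\varepsilon/(10n)$, and choose the largest estimate. The conditional probability falls by at most $\varepsilon/5$ in total, so it stays positive. The final permutation satisfies $f(\pi^*)\ge t$. ∎

### D. Proof of Theorem 3

Let $\Sigma=\{0,1\}^b$. For $d\ge1$, a *$d$-phase* on $\Sigma^n$ is $e^{if}$ with $f$ $d$-local. A *$0$-phase* is a character of $\mathbb F_2^{bn}$ times a constant of modulus one. Each class is closed under fixing coordinates and under multiplication by characters.

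**Lemma 8.** *Let $d\ge1$, and let $g(z,u)$ be a $d$-phase in the $n$ coordinates $(z_i,u_i)$, where $z\in\Sigma^n$ and the $u_i$ are independent and uniform on finite sets. Put $F(z)=\mathbb E_ug(z,u)$. Suppose $Z$ fools $(d-1)$-phases with error $\eta$. Let $J$ be a final segment of $[n]$ such that $Z_J$ is independent of the other coordinates of $Z$.*

*Fix $k\ge1$ and put $\Lambda=(n|\Sigma|)^k$. For $t\in J$, let $\mathcal A_t$ be the characters on coordinates $t,\dots,n$ that are nontrivial on exactly $k$ coordinates, including $t$. Define*
$$G_t(z,u_{<t})=\sum_{\chi\in\mathcal A_t}\chi(z)\,\mathbb E_{y,u_{\ge t}}\big[\chi(y)\,g((z_{<t},y),u)\big],$$
*where $y$ is uniform on coordinates $t,\dots,n$. Let $W=\max_t\|G_t\|^2$, under the uniform measure. Then replacing $Z_J$ by uniform symbols changes $\mathbb EF(Z)$ by at most*
$$\Lambda\eta+n\sqrt{W+\Lambda^2\eta}.$$

*Proof.* Expand $F$ in the characters of $z_J$. The coefficients are functions of the other coordinates, bounded by 1. The trivial character gives the expectation after replacement. By independence, the other characters on fewer than $k$ coordinates contribute at most $\Lambda\eta$.

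Group the remaining characters by their $k$-th last nontrivial coordinate $t$. That group sums to $\mathbb E_{u_{<t}}G_t$. Fix $u_{<t}$ and expand $|G_t|^2$. In each product of $g$ with its conjugate, the terms lying entirely before $t$ cancel. Hence $|G_t|^2$ is a combination of $(d-1)$-phases in $z$, with total weight at most $\Lambda^2$. So $\mathbb E|G_t(Z,u_{<t})|^2\le W+\Lambda^2\eta$. Apply Cauchy–Schwarz and sum over $t$. ∎

**Lemma 9.** *Fix $d$. For $\ell\ge2$, $n\le2^\ell$ and $b\le\ell$, there is a generator, computable in time polynomial in $n$ and $\ell$, that fools $d$-phases with error $2^{-\ell}$. Its seed length is $s_d(\ell)=O_d(\ell(\log\ell)^{c_d})$ for a constant $c_d$.*

*Proof.* The case $d=0$ is F5. For $d\ge1$ we may assume that $\ell$ is large. We give two reductions, each with error at most $2^{-2\ell}$. Both use Lemma 8 with $\eta=2^{-8\ell}\Lambda^{-2}$.

*Halving the symbols.* Suppose $b\ge\log_2n$, where $b$ may now exceed $\ell$. Identify $\Sigma$ with a field, and let the $i$-th input be $a_iu_i+c_i$. Here $z_i=(a_i,c_i)$, and $u_i$ is uniform on a fixed subset of size $2^{\lceil b/2\rceil}$. For uniform $z$, the inputs are uniform.

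The values $a_iu_i+c_i$ for different $u_i$ are pairwise independent. Averaging over $u_i$ therefore preserves the mean of a function of one input, and multiplies its variance by $2^{-\lceil b/2\rceil}$. Taking tensor products, a component with mean zero in each of $k$ coordinates has its squared norm multiplied by at most $2^{-bk/2}$.

Take $J=[n]$ and $k=\lceil16\ell/b\rceil$. Then $W\le2^{-8\ell}$ and $\Lambda=2^{O(\ell+b)}$. So we may draw $z$ from the generator for $d-1$, at a cost of $s_{d-1}(O(\ell+b))$ bits. For fixed $z$, what remains is a $d$-phase in the shorter symbols $u_i$.

*Reducing the number of coordinates.* Suppose $b\le\log_2n+1$ and $n\ge\ell^C$, for a large constant $C$. Let $q$ be a power of two in $[n^{1/3},2n^{1/3}]$, and put $L=\lceil\log_2n\rceil$. Form $L+1$ levels with $q$ buckets each, ordered by level. Give each bucket at level $a$ probability $2^{-\min(a,L)}/q$. There are at most $\sqrt n$ buckets.

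Assign coordinates to buckets $k$-wise independently, where $k$ is the least even integer above $192\ell/\log_2n$. This takes $O(\ell)$ bits, and $k^2\le q^{1/4}$ if $C$ is large. Fill each bucket from an independent generator for $d-1$ with error $\eta/n$.

Compare with the uniform distribution one bucket at a time. In Lemma 8, use the coordinates up to and including the current bucket, and let $J$ be that bucket. Put all later, uniform buckets into the last $u_i$, and make the other $u_i$ trivial. Then $W$ is at most the total squared Fourier weight of the characters whose support $S$ has at least $k$ coordinates in $J$ and none in later buckets.

Fix $S$ and a bucket at level $a$, and put $x=|S|2^{-\min(a,L)}$. There are two cases.

- If $x\le\sqrt q$, the bucket receives at least $k$ points of $S$ with probability at most $(x/q)^k\le q^{-k/2}$.
- If $x>\sqrt q$, then $a\le L$. The number of points of $S$ at later levels has mean $x$. Its $k$-th central moment is at most $k^kx^{k/2}$, since only products in which every index repeats contribute. It is zero with probability at most $(k^2/x)^{k/2}\le q^{-k/8}$.

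By Parseval's identity, $\mathbb EW\le q^{-k/8}\le2^{-8\ell}$. Lemma 8 and Jensen's inequality give the stated error after summing over buckets. Here $\Lambda=2^{O(\ell)}$. For a fixed assignment to buckets, what remains is a $d$-phase in at most $\sqrt n$ seeds, each of $s_{d-1}(O(\ell))$ bits.

*Combining the reductions.* Halve the symbols until the second reduction applies, apply it, and repeat. After $O(\log\ell)$ repetitions there are fewer than $\ell^C$ coordinates. Bring the symbols to $\ell$ bits by halving or padding. Then repeatedly merge coordinates in pairs and halve the symbols, until one coordinate remains. Draw it uniformly.

This takes $O_d(\log^2\ell)$ reductions, so the total error is at most $2^{-\ell}$. Symbols never exceed $O(\ell+s_{d-1}(O(\ell)))$ bits. By induction, each reduction costs $\ell(\log\ell)^{O_d(1)}$ bits. ∎

**Completing the proof.** Take the network from Supplement B that fools order-$d$ phases with error $\eta=\varepsilon n^{-O(d)}$. If all layers but one are fixed, each term $f_I(\Pi|_I)$ depends on at most $d$ list indices of the remaining layer. So $e^{if(\Pi)}$ is a $d$-phase in those indices.

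Replace the indices of each layer in turn by the output of an independent generator from Lemma 9, with error $\eta/D$. The resulting permutation fools order-$d$ phases with error $2\eta$. It uses $O_d(\ell(\log\ell)^{c_d})$ bits, where $\ell=\log_2(n/\varepsilon)$. Let $\mathcal L$ list its outputs over all seeds. Lemma 1(b) gives the theorem. ∎
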